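# The Exact Cost of Constructive Mind Change Bounds in Language Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ambainis, Jain and Sharma gave structural conditions under which a class of languages is identifiable with a constructive ordinal bound on mind changes. They left the ordinals undetermined and suggested that they can be arbitrarily large. The present paper determines the optimal ordinals, when a bound is measured by the ordinal that its notation denotes.

Call an indexed family closed if, together with the empty set, it is closed in Cantor space. Every family with finite elasticity and M-finite thickness is closed. It is shown that a closed family of Cantor–Bendixson rank $\kappa$, if identifiable from positive data at all, is identifiable with mind change bound $\omega^{1+\kappa}$. For every recursive $\kappa\ge1$ this is optimal, even with negative data. In particular, the optimal bound for finite thickness is $\omega^2$, and on closed families negative data save at most about one exponentiation. Finite elasticity alone guarantees no ordinal bound.

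It is also shown that computability of the counter has an exponential price. Suppose that the mind changes of a machine can be counted down from $\rho$ on all texts, where $\rho$ is a nonzero recursive multiple of $\omega^2$. Then they can be counted down computably from $2^\rho$, and for some classes identified by such a machine no learner has a smaller constructive bound.

*Key words:* Inductive inference, mind change complexity, ordinal notations, Cantor–Bendixson rank

## 1 Introduction

Suppose that each number belongs to only finitely many languages of a class, a property called finite thickness. After one positive example, finitely many candidates remain. A learner that can list them can announce how many more mind changes it needs. In the model of Freivalds and Smith [11], its counter falls from $\omega$ to a natural number. A learner that cannot list them may still change its mind only finitely often, but it has no number to announce. How large an ordinal does this second learner need?

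Ambainis, Jain and Sharma [3] proved that some constructive ordinal suffices. More generally, they obtained an ordinal bound for

1. classes identified by a machine that converges on every text [3, Theorem 17];
2. indexed families identified conservatively in a hypothesis space of finite elasticity [3, Theorem 24];
3. indexed families with finite elasticity and M-finite thickness [3, Theorem 27].

They pointed out that these theorems supply no explicit ordinals, and suggested that the ordinals can be arbitrarily large. In support, they showed that each ordinal *notation* is insufficient for some family of finite thickness [3, Theorem 31].

Explicit ordinals are known in two other settings. For learners that need not be computable, mind change complexity is a topological rank. This was shown by Luo and Schulte [15]; see also Apsītis [5] and de Brecht and Yamamoto [8]. Akama [1] attached an ordinal to finite elasticity that bounds this complexity. For computable learners, there are bounds under additional effectiveness assumptions [9,13,14]. For instance, Jain and Sharma [14] obtained $\omega^n$ from texts and $\omega\cdot n$ from informants for systems of $n$ axioms with *effective* bounded finite thickness. These results leave open how far the constructive complexity of a class can exceed its topological complexity.

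We answer this question for the classes considered in [3]. The power of a counter depends on its notation, as Ambainis [2] showed. We therefore measure a class by the least ordinal for which *some* notation suffices. Our lower bounds then hold for all notations at once. The main results are as follows.

* For families of finite elasticity, M-finite thickness is equivalent to being closed. Every identifiable closed family of Cantor–Bendixson rank $\kappa$, whether or not it has finite elasticity, has complexity at most $\omega^{1+\kappa}$ (Theorem 9). Thus finite thickness never requires more than $\omega^2$. The unboundedness found in [3] concerns notations and not ordinals.
* The bound $\omega^{1+\kappa}$ is attained for every recursive $\kappa\geq1$, even from informants, by a strong-monotonically identifiable family of finite languages (Theorem 16).
* In cases 1 and 2 above, let $\rho$ bound the height of the conjecture tree or the elasticity ordinal, respectively. If $\rho$ is a nonzero recursive multiple of $\omega^2$, the optimal constructive bound is $2^\rho$ (Corollary 19). For example, height $\omega^2$ costs $\omega^\omega$ in the worst case.
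* Finite elasticity without a further hypothesis gives no ordinal bound, even from informants (Theorem 11).

We also address the question, raised in [3], of how much negative data simplify learning. On closed families they save at most about one exponentiation, and such a saving occurs at every level (Theorem 20). If effectiveness is removed from the theorem of Jain and Sharma, both of their bounds become exactly $\omega^{n+1}$ (Theorem 22).

Several ingredients have precedents. The bound $\omega^2$ is an analogue of Ershov's theorem [10] that every limit recursive set lies at level $\omega^2$ of the difference hierarchy for some notation. A noneffective exponential inequality between order rank and Cantor–Bendixson height is known for Skula spaces [6]. We use the classical Kleene–Brouwer order and the conjecture tree of [3], and our gradings are a variant of the limsup rank on trees [19]. The new constructions are the decision tree of Theorem 9, the compression of Theorem 13, and the nested diagonalization of Theorem 16.

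## 2 Preliminaries

$N$ is the set of natural numbers, and $W_i$ is the $i$th r.e. set. We use Kleene's system $O$ with its order $<_O$, and write $|a|$ for the ordinal denoted by $a$. The following facts are standard [16].

* For $a\in O$, the set $\{b\mid b\le_O a\}$ is linearly ordered by $<_O$ and contains one notation for each ordinal $\le|a|$.
* There is an r.e. relation $<'$ such that, whenever $a\in O$, we have $b<'a$ iff $b<_Oa$.
* There is a total recursive function $m$ such that, for $a\in O$, we have $|a|=\lambda+m(a)$ with $\lambda$ zero or a limit.

All arithmetic below is on ordinals, not on notations.

The learning model is Gold's [12]. A *text* for $L\subseteq N$ lists the elements of $L$, possibly with pauses. An *informant* for $L$ lists all numbers, each labeled by its membership in $L$. The empty sequence is $\Lambda$, and $\mathrm{content}(\sigma)$ is the set of data in $\sigma$. A *machine* $\mathbf M$ computably maps finite data sequences to $N\cup\{?\}$. It *identifies* $L$ from texts (informants) if on each text (informant) for $L$ it converges to an $i$ with $W_i=L$. The collection of classes identifiable from texts is $\mathbf{TxtEx}$.

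An *indexed family* is a uniformly decidable sequence of nonempty languages. We use the same symbol for the set of its members.

**Definition 1** [3,11] A *counter* is a computable map $\mathbf F$ from finite data sequences to $O$ such that $\sigma\subseteq\tau$ implies $\mathbf F(\tau)\le_O\mathbf F(\sigma)$. We write $\mathcal L\in\mathbf{TxtEx}_a$ if there are a machine $\mathbf M$ and a counter $\mathbf F$ such that

(a) $\mathbf M$ identifies each member of $\mathcal L$ from texts;

(b) $\mathbf F(\Lambda)=a$;

(c) on texts for members of $\mathcal L$, the counter strictly decreases whenever $\mathbf M$ abandons an output other than ?.

$\mathbf{InfEx}_a$ is defined in the same way for informants.

**Definition 2** The *constructive mind change complexities* of $\mathcal L$ are
$$c_{\rm Txt}(\mathcal L)=\min\{|a|:\mathcal L\in\mathbf{TxtEx}_a\},\qquad c_{\rm Inf}(\mathcal L)=\min\{|a|:\mathcal L\in\mathbf{InfEx}_a\},$$
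where $\min\emptyset=\infty$.

Both are monotone in $\mathcal L$. Treating negative data as pauses gives $c_{\rm Inf}\le c_{\rm Txt}$.

A rooted tree is *r.e.* if its nodes can be enumerated effectively, each non-root node after its parent and together with the name of that parent. Of two siblings, the one enumerated first is *older*. A tree is *well-founded* if it has no infinite branch. In that case $\mathrm{ht}(v)=\sup\{\mathrm{ht}(c)+1\mid c\text{ is a child of }v\}$, and the height of the tree is that of its root.

In the *Kleene–Brouwer order*, $u<_{KB}v$ if $u$ is a proper descendant of $v$, or if the path to $u$ takes the older child where the two paths separate. On an r.e. tree, any two nodes can be compared effectively.

**Definition 3** A well-founded tree is *$\kappa$-graded* if some function $g$ from its non-root nodes to ordinals below $\kappa$ has the following property. For each non-root node $v$, all children $c$ of $v$ satisfy $g(c)\le g(v)$, and all but finitely many satisfy $g(c)<g(v)$.

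The function $g$ need not be computable. This allows the next lemma to turn topological information into a computable counter.

**Lemma 4** *Let $S$ be an r.e. $\kappa$-graded tree with root $r$.*

*(a) The height of $S$ is at most $\omega\cdot\kappa$.*

*(b) There is a partial recursive $h$, mapping $S$ into $O$, such that $u<_{KB}v$ implies $h(u)<_Oh(v)$, and $|h(r)|\le\omega^{1+\kappa}$.*

PROOF. (a) By induction on the tree, $\mathrm{ht}(v)<\omega\cdot(g(v)+1)$ for $v\ne r$. Indeed, almost all children of $v$ have height below $\omega\cdot g(v)$, and the finitely many others have height below $\omega\cdot(g(v)+1)$. Apply this to the children of $r$.

(b) We show by induction that, for $v\neq r$, the subtree at $v$ is well-ordered by $<_{KB}$ in a type $o(v)<\omega^{g(v)+1}$. If $c_0,c_1,\ldots$ are the children of $v$, oldest first, then $o(v)=(\sum_i o(c_i))+1$. Almost all summands are below $\omega^{g(v)}$, so a tail of the sum is at most $\omega^{g(v)}$. The finitely many other summands are below $\omega^{g(v)+1}$. This proves the claim. Summing over the children of $r$, we find that the non-root nodes have order type $\eta\le\omega^\kappa$.

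Order $S\times N$ lexicographically, and let $v_0$ be the least node. For $v\ne v_0$, let $v[k]$ be the greatest node below $v$ among $v_0$ and the first $k$ nodes enumerated. The pairs $(v[k],k)$ are strictly increasing and cofinal below $(v,0)$. By the recursion theorem there is a partial recursive $f$ with
$$f(v_0,0)=1,\qquad f(v,n+1)=2^{f(v,n)},\qquad f(v,0)=3\cdot5^{e_v}\quad(v\ne v_0),$$
where $e_v$ is an index for $k\mapsto f(v[k],k)$. By transfinite induction, $f(v,n)$ is a notation for the position of $(v,n)$, and it lies $<_O$-above the values of $f$ at all earlier pairs. Put $h(v)=f(v,0)$. Then $|h(r)|=\omega\cdot\eta\le\omega^{1+\kappa}$. $\square$

## 3 Ordinal Mind Change Complexity of Closed Families

We give the power set of $N$ the Cantor topology. A basic neighborhood prescribes the membership of finitely many numbers.

**Definition 5** An indexed family $\mathcal L$ is *closed* if $\mathcal L\cup\{\emptyset\}$ is a closed set. Let $\mathcal L^{(0)}=\mathcal L$, obtain $\mathcal L^{(\gamma+1)}$ by removing the isolated points of $\mathcal L^{(\gamma)}$, and take intersections at limits. A member has *rank* $\gamma$ if it lies in $\mathcal L^{(\gamma)}-\mathcal L^{(\gamma+1)}$. The *rank of $\mathcal L$* is the least $\kappa$ with $\mathcal L^{(\kappa)}=\emptyset$.

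If $\mathcal L$ is closed, it is an open subspace of the countable compact space $\mathcal L\cup\{\emptyset\}$, so its rank exists. On a nonempty compact set $U\subseteq\mathcal L$, the ranks of members attain a maximum, and they do so at only finitely many points. Indeed, the compact sets $U\cap\mathcal L^{(\gamma)}$ first become empty at a successor stage, and the last nonempty one is discrete.

**Definition 6** Let $\mathcal L$ be an indexed family.

(a) [4] $\mathcal L$ has *finite thickness* if each number lies in only finitely many members.

(b) [1,20] A *production sequence* is a finite or infinite sequence $(w_0,A_1),(w_1,A_2),\ldots$ such that $\{w_0,\ldots,w_{j-1}\}\subseteq A_j\in\mathcal L$, and $w_j\notin A_j$ whenever both are defined. $\mathcal L$ has *finite elasticity* if all production sequences are finite. The height of the tree of production sequences is then denoted $\dim\mathcal L$.

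(c) [17] $\mathcal L$ has *M-finite thickness* if, for each nonempty finite $D$, there is a finite list of members containing $D$ such that every member containing $D$ includes one from the list.

Part (c) restates the MEF and MFF conditions of [3,17] for nonempty $D$. Finite thickness implies finite elasticity, and indexed families of finite elasticity belong to $\mathbf{TxtEx}$ [20].

**Proposition 7** *Let $\mathcal L$ be an indexed family.*

*(a) If $\mathcal L$ has finite elasticity, then each nonempty $X\subseteq N$ has a nonempty finite subset $D_X$ such that every member containing $D_X$ includes $X$.*

*(b) If $\mathcal L$ has finite elasticity, then it has M-finite thickness iff it is closed.*

*(c) $\mathcal L$ has finite thickness iff it is closed and has rank $1$.*

PROOF. (a) Otherwise, start with any $w_0\in X$. Repeatedly choose a member $A_j\supseteq\{w_0,\ldots,w_{j-1}\}$ and a number $w_j\in X-A_j$. This gives an infinite production sequence.

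(b) Assume M-finite thickness, and let members $A_k$ converge to $X\ne\emptyset$. Almost all $A_k$ contain $D_X$, so infinitely many include the same member $B$ of the list for $D_X$. Hence $B\subseteq X$. By (a), $X\subseteq B$, so $X\in\mathcal L$.

Conversely, let $\mathcal L$ be closed and let $D$ be nonempty and finite. The set $U$ of members containing $D$ is compact. It is covered by the open sets $\{X\mid D_L\subseteq X\}$ with $L\in U$. The languages $L$ of a finite subcover form the required list.

(c) Under finite thickness, every nonempty set has a neighborhood containing only finitely many members. So $\mathcal L$ is closed and discrete. Conversely, in a closed discrete family the members containing a given number form a compact discrete set, which is finite. $\square$

We need Angluin's tell-tale sets. We recall the locking sequence argument [7], since it applies to arbitrary hypotheses.

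**Lemma 8** [4] *If the indexed family $L_1,L_2,\ldots$ is in $\mathbf{TxtEx}$, then there are uniformly r.e. finite sets $E_i\subseteq L_i$ such that $E_i\subseteq L_j\subseteq L_i$ implies $L_j=L_i$.*

PROOF. Let $\mathbf M$ identify the family, and put $\sigma_0=\Lambda$. Given $\sigma_s$, search for $\tau\supseteq\sigma_s$ with content in $L_i$ and $\mathbf M(\tau)\ne\mathbf M(\sigma_s)$. If one is found, let $\sigma_{s+1}$ be $\tau$ followed by the elements of $L_i$ below $s$. Some search fails, since otherwise $\mathbf M$ diverges on a text for $L_i$. Let $E_i$ be the content of the last $\sigma_s$. If $E_i\subseteq L_j\subseteq L_i$, then $\mathbf M$ converges to $\mathbf M(\sigma_s)$ on a text for $L_j$ and on a text for $L_i$. $\square$

**Theorem 9** *Let $\mathcal L$ be a closed indexed family of rank $\kappa$. Then $c_{\rm Inf}(\mathcal L)\le\omega^{1+\kappa}$. If $\mathcal L\in\mathbf{TxtEx}$, then also $c_{\rm Txt}(\mathcal L)\le\omega^{1+\kappa}$. In both cases $\mathcal L$ itself can serve as the hypothesis space.*

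PROOF. The least indices of the members form an r.e. set. So we may list the members effectively and without repetition as $L_1,L_2,\ldots$, where the list may be finite. Put $L_0=\emptyset$. In the case of texts, take the sets $E_i$ of Lemma 8 and put $E_0=\emptyset$.

We enumerate a decision tree $S$. Each node has an index as its *label*. Each non-root node also has a *test*, which is "$x\in X$", "$x\notin X$", or the trivial test that every set passes. The *route* of a set $X$ starts at the root and repeatedly moves to the oldest child whose test $X$ passes. It ends when there is no such child. Adding new children can only prolong a route.

Call a node *active* if it has no child with the trivial test. Routes can end only at active nodes. We maintain the following invariant.

> After stage $j$, for each $i\le j$ there is exactly one active node labeled $i$, and the route of $L_i$ ends there.

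*Stage $0$.* Create the root, with label $0$.

*Stage $j>0$.* Let $v$ be the end of the current route of $L_j$, and let $i<j$ be its label.

For informants, find a test that $L_j$ passes and $L_i$ fails. Give $v$ a new child with this test and label $j$.

For texts, search for a number $x$ of one of the following two kinds, and act on the first one found.

1. $x\in L_j-L_i$. Give $v$ a new child with test "$x\in X$" and label $j$.
2. $x\in E_i-L_j$. Give $v$ a new child with test "$x\in X$" and label $i$. Then give it a further child with the trivial test and label $j$.

The search succeeds because $L_j\ne L_i$. Each action preserves the invariant, since it gives $L_i$ and $L_j$ their required endpoints and does not affect routes that end elsewhere than at $v$.

*Every $L_i$ has a finite route in $S$, ending at a node labeled $i$.* After stage $i$, the route of $L_i$ is prolonged only by action 2 with label $i$. Each such action puts a test "$x\in X$" with $x\in E_i$ on this route. A language $L_j$ that later arrives at the end of the route has passed all these tests. So no $x$ is used twice, and there are at most $\mathrm{card}(E_i)$ such actions. In particular, the route of $\emptyset$ ends at the root.

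*The tree $S$ is $\kappa$-graded.* For a non-root node $v$, let $U_v$ consist of the sets in $\mathcal L\cup\{\emptyset\}$ whose routes visit $v$. Membership in $U_v$ depends on finitely many tests, so $U_v$ is compact. It contains the language that labels $v$, and it does not contain $\emptyset$.

Along an infinite branch, the sets $U_v$ would decrease and so would have a common member. That member would have an infinite route. Hence $S$ is well-founded.

Let $g(v)<\kappa$ be the largest rank of a member of $U_v$. The sets $U_c$, for children $c$ of $v$, are pairwise disjoint subsets of $U_v$. Only finitely many members of $U_v$ have rank $g(v)$. Thus $g(c)\le g(v)$ always, with equality for only finitely many $c$.

*The machine.* Say that a data sequence $\sigma$ passes a test if the test is trivial or $\sigma$ contains the datum that the test asserts. Let $v(\sigma)$ be the end of the route of $\sigma$ in the finite tree formed by the stages completed within $|\sigma|$ steps of computation. For $\sigma=\Lambda$ this tree is the root alone. Let $\mathbf M(\sigma)$ be ? if $v(\sigma)$ is the root, and otherwise the index of the language labeling $v(\sigma)$. Let $\mathbf F(\sigma)=h(v(\sigma))$, with $h$ from Lemma 4.

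If $\sigma\subseteq\tau$, then $\tau$ passes every test that $\sigma$ passes. So the route of $\tau$ either includes the route of $\sigma$ or leaves it for an older sibling. Hence $v(\tau)\le_{KB}v(\sigma)$. It follows that $\mathbf F$ is a counter that decreases at every mind change. It starts at an ordinal $\le\omega^{1+\kappa}$.

Finally, consider a presentation of $L_i$. Its initial sequences pass no test that $L_i$ fails. They eventually pass all tests on the finite route of $L_i$, because the tree for texts has no negative tests. So $v(\sigma)$ converges to the end of that route, and $\mathbf M$ identifies $L_i$. $\square$

**Corollary 10** *An indexed family of rank $\kappa$ with finite elasticity and M-finite thickness has $c_{\rm Txt}\le\omega^{1+\kappa}$. An indexed family with finite thickness has $c_{\rm Txt}\le\omega^2$.*

PROOF. Combine Proposition 7 and Theorem 9. $\square$

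Closedness cannot be omitted from Theorem 9. The same example shows that finite elasticity alone would not suffice in Theorems 24 and 27 of [3].

**Theorem 11** *There is an indexed family $\mathcal L$ of rank $1$ with finite elasticity such that $c_{\rm Inf}(\mathcal L)=\infty$.*

PROOF. For the $e$th partial computable machine $\mathbf M$, we enumerate a finite or infinite chain $A_0\supset A_1\supset\cdots$. Put $A_0=\{\langle e,x\rangle\mid x\in N\}$ and $\sigma_0=\Lambda$. Given $A_k$ and $\sigma_k$, search for an informant sequence $\sigma_{k+1}\supseteq\sigma_k$ consistent with $A_k$, and for a number
$$z_k\in A_k\cap W_{\mathbf M(\sigma_{k+1})}$$
not mentioned in $\sigma_{k+1}$. If $k\geq1$, require also that $\mathbf M(\sigma_{k+1})\ne\mathbf M(\sigma_k)$. On success put $A_{k+1}=A_k-\{z_k\}$. This set is still consistent with $\sigma_{k+1}$.

Let $\mathcal L$ consist of all languages enumerated for all $e$. It is an indexed family. The languages of a production sequence share an element, so they lie in one chain, and they increase strictly. Each member has only finitely many supersets in $\mathcal L$, so $\mathcal L$ has finite elasticity.

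The member $A_k$ is isolated by excluding $z_{k-1}$, if $k\geq 1$, and including $z_k$. If $z_k$ is undefined, include any element of $A_k$ instead. Thus the rank is $1$.

Suppose that $\mathbf M$ identifies $\mathcal L$ from informants. Then every search for $\mathbf M$ succeeds. Indeed, $\mathbf M$ reaches a grammar for the infinite set $A_k$ on some extension of $\sigma_k$. For $k\ge1$ this grammar differs from $\mathbf M(\sigma_k)$, which accepts $z_{k-1}$. A counter for $\mathbf M$ would therefore satisfy $\mathbf F(\sigma_1)>_O\mathbf F(\sigma_2)>_O\cdots$, which is impossible. $\square$

## 4 Ordinal Complexity and Confident Machines

We next consider the problem of supplying a given machine with a counter.

**Definition 12** A machine $\mathbf M$ is *confident* if its output changes only finitely often on every text. Its *conjecture tree* [3] consists of $\Lambda$ and all sequences at whose last entry the output changes, ordered by extension. For confident $\mathbf M$ this tree is well-founded, and $\rho(\mathbf M)$ denotes its height.

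The heights of the nodes count the mind changes of $\mathbf M$ down from $\rho(\mathbf M)$, although in general not computably. The computable counter in [3, Theorem 17] gains a factor $\omega$ at every level of the tree. We show that two such factors suffice for every $\omega$ levels.

**Theorem 13** *Let $\mathbf M$ be confident, with $\rho(\mathbf M)\le\omega\cdot\beta$. Then $\mathbf M$ has a counter $\mathbf F$ that decreases at every mind change and satisfies $|\mathbf F(\Lambda)|\le\omega^{1+2\cdot\beta}$. For a limit ordinal $\beta$, this bound equals $\omega^\beta=2^{\omega\cdot\beta}$.*

PROOF. Code the nodes of the conjecture tree effectively by distinct positive integers. We assign a word $\pi(\sigma)$ over $N$ to each node $\sigma$ by reading the non-root nodes on the path to $\sigma$. Write the code $c$ of the first node, and write $0$ for each of the next $c$ nodes. Then write the code of the following node, and continue in the same way. Thus $\pi(\sigma)$ is an initial part of a word
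$$c_10^{c_1}c_20^{c_2}\cdots.$$
Passing to a child appends one symbol, so the range $S$ of $\pi$ is an r.e. tree. An infinite branch of $S$ would contain the codes of infinitely many nodes, each a proper descendant of the previous one. So $S$ is well-founded.

We show that $S$ is $(2\cdot\beta)$-graded. Call a word *complete* if it is a possibly empty concatenation of blocks $c0^c$. For $s\in S$, let $s^+$ be the shortest complete word extending $s$, and put
$$H(s)=\sup\{\mathrm{ht}(\sigma)\mid\pi(\sigma)=s^+\},$$
where $\sup\emptyset=0$. Define a nondecreasing function $q$ on ordinals by
$$q(\omega\cdot\delta)=2\cdot\delta,\qquad q(\omega\cdot\delta+n)=2\cdot\delta+1\quad(0<n<\omega).$$
Note that $\xi<\omega\cdot\delta$ implies $q(\xi)<2\cdot\delta$. Let $g(s)=q(H(s))$.

An incomplete word has at most one child, and that child has the same value of $H$. Now let $s$ be complete, and let $sc$ be a child of $s$. Then $c$ codes a node $\tau$ whose parent is mapped to $s$. The value $H(sc)$ is the supremum of the heights of the descendants of $\tau$ at distance $c$. In particular,
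$$H(sc)\le\mathrm{ht}(\tau)<H(s).$$

*Case 1.* $H(s)=\omega\cdot\delta$. Then $g(sc)<g(s)$ for every child $sc$.

*Case 2.* $H(s)=\omega\cdot\delta+n$ with $0<n<\omega$. Then $g(sc)\le g(s)$ for every child. If $c\ge n$, every descendant of $\tau$ at distance $c$ has height below $\omega\cdot\delta$. Hence $H(sc)\le\omega\cdot\delta$ and $g(sc)\le2\cdot\delta<g(s)$.

Every non-root $s$ has $H(s)<\rho(\mathbf M)\le\omega\cdot\beta$, so $g(s)<2\cdot\beta$. Thus $S$ is $(2\cdot\beta)$-graded.

Take $h$ from Lemma 4. Let $\mathbf F(\sigma)=h(\pi(\sigma'))$, where $\sigma'$ is the longest initial sequence of $\sigma$ in the conjecture tree. Each change of output moves $\pi(\sigma')$ to a child and therefore lowers $\mathbf F$. Finally, $1+2\cdot\beta=\beta$ when $\beta$ is a limit. $\square$

Recall that a machine is *conservative* if it keeps each hypothesis as long as that hypothesis contains all data seen [4].

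**Corollary 14** *Let an indexed family $\mathcal L$ be identified conservatively with respect to an indexed family $\mathcal H$ of finite elasticity, where $\dim\mathcal H\le\omega\cdot\beta$. Then a confident machine $\mathbf M'$ with $\rho(\mathbf M')\le\omega\cdot\beta$ identifies $\mathcal L$, and $c_{\rm Txt}(\mathcal L)\le\omega^{1+2\cdot\beta}$.*

PROOF. Let $\mathbf M'$ start with ?. It adopts the current hypothesis of the conservative machine whenever the content is nonempty and contained in that hypothesis. Otherwise it repeats its previous output. Then $\mathbf M'$ identifies $\mathcal L$.

Let $\sigma_1\subset\cdots\subset\sigma_k$ be the non-root nodes of a path from the root of its conjecture tree, with hypotheses $A_1,\ldots,A_k$. Put $w_0=\min\mathrm{content}(\sigma_1)$ and $w_j=\min(\mathrm{content}(\sigma_{j+1})-A_j)$ for $1\le j<k$. These numbers exist by conservativeness. Then $(w_0,A_1),\ldots,(w_{k-1},A_k)$ is a production sequence of $\mathcal H$.

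This assignment sends children to children. So $\mathbf M'$ is confident and $\rho(\mathbf M')\le\dim\mathcal H$. Now apply Theorem 13. $\square$

## 5 Optimality of the Ordinal Bounds

Let $T$ be an r.e. tree with at least two nodes, whose non-root nodes are natural numbers. Let $\mathrm{path}(v)$ be the set of non-root nodes on the path to $v$, including $v$ itself. The sets $\mathrm{path}(v)$ for non-root $v$ form an indexed family $\mathcal P(T)$ of finite languages.

A machine is *strong-monotonic* if each of its conjectured languages includes the earlier ones.

**Lemma 15** *If $T$ is $\kappa$-graded, then $\mathcal P(T)$ has finite elasticity, M-finite thickness, rank at most $\kappa$, and $\dim\mathcal P(T)\le\omega\cdot\kappa$. It is identified from texts, with respect to itself, by a conservative and strong-monotonic machine.*

PROOF. In a production sequence, $w_{j-1}$ and $w_j$ lie on a common path, and some path contains $w_{j-1}$ but not $w_j$. So $w_j$ is a proper descendant of $w_{j-1}$. This gives finite elasticity, and Lemma 4(a) bounds the dimension.

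If a nonempty finite $D$ lies in some member, then the path to its deepest node is the least such member. This gives M-finite thickness.

Consider the sets that contain $v$ but none of the finitely many children $c$ of $v$ with $g(c)=g(v)$. They form a neighborhood of $\mathrm{path}(v)$. Every other member in this neighborhood is $\mathrm{path}(w)$ for some $w$ with $g(w)<g(v)$. By induction, $\mathrm{path}(v)$ has rank at most $g(v)<\kappa$.

The machine keeps a current node, initially the root, where it outputs ?. After the $n$th datum, it checks whether the content contains a proper descendant of the current node among the first $n$ nodes enumerated. If so, it moves to the first such node and conjectures its path. This machine has the stated properties. $\square$

**Theorem 16** *For every recursive ordinal $\kappa\ge1$ there is an r.e. $\kappa$-graded tree $T_\kappa$ such that*
$$c_{\rm Inf}(\mathcal P(T_\kappa))=c_{\rm Txt}(\mathcal P(T_\kappa))=\omega^{1+\kappa}.$$
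*The lower bound holds for every hypothesis space.*

PROOF. The upper bound will follow from Lemma 15 and Corollary 10.

The idea of the lower bound is as follows. A procedure that forces a large fall of the counter may build an infinite tree. But if we guess a threshold that the counter will cross, we can stop the procedure when the crossing is observed. It has then built only a finite tree, and we can start it again from the node where the crossing occurred. Any finite number of repetitions therefore costs no more rank than one uninterrupted run.

Fix a notation for $\kappa$, and represent ordinals $\gamma\le\kappa$ by that notation and its $<_O$-predecessors. For each pair $(\mathbf M,\mathbf F)$ of partial recursive functions we define the procedures below. They *create* nodes, and they *reach* some of the nodes they create. A reached node $v$ carries an informant sequence $\sigma_v$ consistent with $\mathrm{path}(v)$. The root carries $\Lambda$. A procedure that needs an undefined value waits forever.

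**Step$(v)$.**

1. Create two children $c,c'$ of $v$, using numbers that are not yet nodes and are not mentioned in $\sigma_v$.
2. Search for $d\in\{c,c'\}$ and $\tau\supseteq\sigma_v$, consistent with $\mathrm{path}(d)$, such that $\mathbf M(\tau)\notin\{?,\mathbf M(\sigma_v)\}$.
3. On success set $\sigma_d=\tau$, declare $d$ reached, and return $d$.

**Drop$_0(v)$.** Perform Step $m(\mathbf F(\sigma_v))+1$ times, first at $v$ and then each time at the node just returned.

**Drop$_\gamma(v)$, for $\gamma>0$.** For every $\delta<\gamma$ and every nonempty finite sequence $p_1,\ldots,p_r$ of numbers, run the following *thread*. All threads are dovetailed.

1. Let $u_0=\mathrm{Step}(v)$.
2. For $j=1,\ldots,r$, do the following. Run Drop$_\delta(u_{j-1})$, while searching for a node $u$ reached within this call such that $\mathbf F(\sigma_u)<'p_j$. When one is found, abort the call together with all its subprocedures, and put $u_j=u$.

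Nodes created by an aborted call remain in the tree. We obtain $T_\kappa$ by dovetailing the calls Drop$_\kappa(\text{root})$ for all pairs $(\mathbf M,\mathbf F)$. It is an r.e. tree. Say that a call *survives* if neither it nor an enclosing call is ever aborted.

**Lemma 17** *$T_\kappa$ is $\kappa$-graded.*

PROOF. Define the *core* of a thread to consist of the nodes created by its initial Step and by the calls that it aborts. If $\delta=0$, let the core consist of all nodes that the thread creates. The core is finite. Indeed, the thread makes at most $r$ calls of Drop$_\delta$, an aborted call has run for a finite time, and a call of Drop$_0$ creates finitely many nodes.

We claim that the nodes created by a surviving call Drop$_\gamma(v)$ with $\gamma>0$ form a well-founded forest that can be graded by ordinals below $\gamma$. No procedure outside the call gives children to these nodes, and distinct threads create disjoint subtrees below $v$. So it is enough to consider one thread, with parameter $\delta<\gamma$.

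Give its core the grade $\delta$. Its remaining nodes, if there are any, come from a single surviving call Drop$_\delta(u)$, where $\delta>0$ and $u$ is in the core. By induction they form a well-founded forest with grades below $\delta$. Since the core is finite, Definition 3 is satisfied.

The claim, applied to the calls at the root, proves the lemma. No assumption on $\mathbf M$ or $\mathbf F$ has been used. $\square$

Now suppose that $\mathbf M$ and $\mathbf F$ witness $\mathcal P(T_\kappa)\in\mathbf{InfEx}_a$, and consider the procedures for this pair. Write $\|v\|=|\mathbf F(\sigma_v)|$.

Every call Step$(v)$ that is allowed to continue returns. Indeed, $\sigma_v$ is consistent with the two distinct members $\mathrm{path}(c)$ and $\mathrm{path}(c')$, and $\mathbf M(\sigma_v)$ is correct for at most one of them. The returned node $d$ satisfies $\|d\|\le\|v\|$. The inequality is strict if $v$ is not the root, because then $\mathbf M(\sigma_v)\ne{?}$.

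**Lemma 18** *Each surviving call Drop$_\gamma(v)$ for this pair reaches a node $u$ with $\|u\|+\omega^{1+\gamma}\le\|v\|$.*

PROOF. We use induction on $\gamma$. If $\gamma=0$, then $v$ is not the root. Write $\|v\|=\lambda+n$, with $n$ finite and $\lambda$ zero or a limit. After $n+1$ strict decreases we reach $u$ with $\|u\|<\lambda$. So $\lambda$ is a limit and $\|u\|+\omega\le\lambda$.

Let $\gamma>0$. Let $\mu$ be the least value $\|u\|$ of a node reached by the call. Such nodes exist, and $\mu\le\|v\|$. Assume for a contradiction that $\|v\|<\mu+\omega^{1+\gamma}$. Then there are $\delta<\gamma$ and a finite $r\ge1$ with $\|v\|<\mu+\omega^{1+\delta}\cdot r$. Fix such a $\delta$, take the least such $r$, and put
$$\theta_j=\mu+\omega^{1+\delta}\cdot(r-j)\qquad(0\le j\le r).$$
Then $\theta_1\le\|v\|<\theta_0$. So for $1\le j\le r$ there is a notation $p_j\le_Oa$ for $\theta_j$. All values of $\mathbf F$ are $\le_Oa$, and hence
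$$\mathbf F(\sigma_u)<'p_j\iff\|u\|<\theta_j.$$

Consider the thread for $\delta,p_1,\ldots,p_r$. We show that each $u_j$ is defined and satisfies $\|u_j\|<\theta_j$. This holds for $j=0$. Suppose that it holds for $j-1$. If the call Drop$_\delta(u_{j-1})$ were never aborted, it would survive. By the induction hypothesis it would reach a node $u$ with
$$\|u\|+\omega^{1+\delta}\le\|u_{j-1}\|<\theta_{j-1}=\theta_j+\omega^{1+\delta}.$$
This implies $\|u\|<\theta_j$, so the thread would abort the call after all. Hence the call is aborted, and $\|u_j\|<\theta_j$.

For $j=r$ we obtain $\|u_r\|<\mu$, contrary to the choice of $\mu$. $\square$

The call Drop$_\kappa(\text{root})$ survives, so $|a|=\|\text{root}\|\ge\omega^{1+\kappa}$. The only property of hypotheses that we used is that one hypothesis cannot be correct for two different languages. This completes the proof of Theorem 16. $\square$

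**Corollary 19**

*(a) For each recursive $\kappa\ge1$, the largest value of $c_{\rm Txt}$ on indexed families of rank $\kappa$ with finite elasticity and M-finite thickness is $\omega^{1+\kappa}$. On indexed families with finite thickness it is $\omega^2$.*

*(b) Let $\rho=\omega^2\cdot\xi$ with $\xi\geq1$ recursive. The largest value of $c_{\rm Txt}$ on classes identified by a confident $\mathbf M$ with $\rho(\mathbf M)\le\rho$ is $2^\rho$. The same holds for indexed families identified conservatively in an indexed hypothesis space of dimension at most $\rho$.*

*All these maxima are unchanged if $c_{\rm Txt}$ is replaced by $c_{\rm Inf}$.*

PROOF. For (a), use Corollary 10, Lemma 15 and Theorem 16. The rank of $\mathcal P(T_\kappa)$ is exactly $\kappa$, since a smaller rank would contradict Theorem 9. For $\kappa=1$ the family has finite thickness by Proposition 7.

For (b), write $\rho=\omega\cdot\beta$ with $\beta=\omega\cdot\xi$, a limit ordinal. Theorem 13 and Corollary 14 give the upper bound $\omega^\beta=2^\rho$. By Lemma 15 and Corollary 14, the family $\mathcal P(T_\beta)$ meets both hypotheses. By Theorem 16 it attains the bound. $\square$

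Part (b) also has a form that does not mention learning. For such $\rho$, the proof of Theorem 13 gives every r.e. well-founded tree of height at most $\rho$ a computable assignment of notations that decreases along edges and starts at an ordinal $\le2^\rho$. The tree $T_\beta$ has no such assignment starting lower, since one would give a counter for the machine of Lemma 15.

## 6 Ordinal Complexity and Negative Data

Unions of $n$ pattern languages have complexity $\omega^n$ from texts [13], and at most $\omega\cdot(n-1)$ from informants [3]. The next theorem shows that an exponential saving is essentially the largest possible on closed families.

**Theorem 20**

*(a) Let $\mathcal L\in\mathbf{TxtEx}$ be a closed indexed family of rank $\kappa$, and let $\alpha=c_{\rm Inf}(\mathcal L)$. Then $\kappa\le\alpha+1$, and*
$$\alpha\le c_{\rm Txt}(\mathcal L)\le\omega^{1+\alpha+1}.$$

*(b) For each recursive $\kappa\ge1$, some closed indexed family $\mathcal L\in\mathbf{TxtEx}$ has $c_{\rm Inf}(\mathcal L)\le\kappa$ and $c_{\rm Txt}(\mathcal L)\ge\omega^\kappa$.*

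PROOF. (a) By Theorem 9 it suffices to show that $\kappa\le\alpha+1$. This is the usual derived set argument [5,15]. Let $\mathbf M,\mathbf F$ witness the bound $\alpha$. We claim that if $\sigma$ is consistent with $L\in\mathcal L^{(\gamma)}$ and $\mathbf M(\sigma)$ is correct for $L$, then $|\mathbf F(\sigma)|\ge\gamma$.

The zero and limit cases are immediate. If $L\in\mathcal L^{(\gamma+1)}$, then $\sigma$ is consistent with another member of $\mathcal L^{(\gamma)}$. Extend $\sigma$ by data for that member until $\mathbf M$ is correct for it. The counter has decreased and is still at least $\gamma$. This proves the claim, and hence $\mathcal L^{(\alpha+1)}=\emptyset$.

(b) Fix a notation for $\kappa$, and use Cantor normal forms to identify the ordinals below $\omega^\kappa$ with $N$. Let $\mathcal L$ consist of the sets $L_\xi=\{\eta\mid\xi\le\eta<\omega^\kappa\}$ for $0<\xi<\omega^\kappa$. The indices $\xi$ decrease along a production sequence, so $\mathcal L$ has finite elasticity. Every sequence of distinct indices has an increasing subsequence, along which the languages converge to a member or to $\emptyset$. So $\mathcal L$ is closed.

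When a machine conjectures $L_{1+\xi}$ on positive data from that language, it can still be forced to change to $L_{1+\eta}$ for any $\eta<\xi$. By induction its counter is then at least $\xi$. Hence $c_{\rm Txt}(\mathcal L)\ge\omega^\kappa$.

For informants, write $\xi=\xi^-+\omega^{e(\xi)}$ by removing the last single power of $\omega$ from the normal form. Start the counter at $\kappa$. Switch to $L_\xi$ when $\xi$ is the least positive example, $\xi^-$ has appeared as a negative example, and $e(\xi)$ is below the counter. Then set the counter to $e(\xi)$.

After such a switch, the index $\zeta$ of the target satisfies $\xi^-<\zeta\le\xi$. If $\zeta\ne\xi$, then $e(\zeta)<e(\xi)$, so the counter never prevents a switch to $L_\zeta$. This switch eventually occurs and is the last one. $\square$

In particular, let $\varepsilon$ be any ordinal with $\omega^\varepsilon=\varepsilon$. For closed families in $\mathbf{TxtEx}$, the conditions $\kappa<\varepsilon$, $c_{\rm Inf}<\varepsilon$ and $c_{\rm Txt}<\varepsilon$ are equivalent. Having a constructive bound below $\varepsilon_0$ is thus a purely topological property of such a family.

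We finish with Shinohara's framework, which includes unions of pattern languages and length-bounded elementary formal systems.

**Definition 21** [18] A *monotone system* $\Gamma$ assigns to each finite set $R\subseteq N$ of axioms a language $\Gamma(R)$, decidable uniformly in $R$. We require that $\Gamma(\emptyset)=\emptyset$ and that $R\subseteq R'$ implies $\Gamma(R)\subseteq\Gamma(R')$.

A set $R$ is *reduced for $D$* if it is inclusion-minimal with $D\subseteq\Gamma(R)$. The system has *bounded finite thickness* if, for each finite $D$ and each $n$, the sets of at most $n$ axioms reduced for $D$ define only finitely many languages. The family of nonempty languages defined by at most $n$ axioms is denoted $\Gamma_n$.

Shinohara [18] proved that bounded finite thickness implies finite elasticity of every $\Gamma_n$. If $\mathcal B=B_0,B_1,\ldots$ is an indexed family of finite thickness, then $\Gamma(R)=\bigcup_{i\in R}B_i$ has bounded finite thickness. In that case $\Gamma_n$ is the family $\mathcal B^n$ of nonempty unions of at most $n$ members.

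**Theorem 22**

*(a) If $\Gamma$ has bounded finite thickness, then $c_{\rm Txt}(\Gamma_n)\le\omega^{n+1}$ for all $n\ge1$.*

*(b) There is an indexed family $\mathcal B$ of finite thickness such that, for all $n\ge1$,*
$$c_{\rm Inf}(\mathcal B^n)=c_{\rm Txt}(\mathcal B^n)=\omega^{n+1}.$$

PROOF. (a) The languages defined by reduced sets witness M-finite thickness of $\Gamma_n$. By Corollary 10 it remains to show that the rank of $\Gamma_n$ is at most $n$.

For $L\in\Gamma_n$, let $k(L)\ge1$ be the least number of axioms defining $L$. Take $D_L$ from Proposition 7(a). The sets of at most $n$ axioms reduced for $D_L$ define finitely many languages, all of which include $L$. From each of these other than $L$, choose an element outside $L$. The sets that contain $D_L$ and avoid the chosen elements form a neighborhood of $L$.

Let $L'\ne L$ be a member in this neighborhood, defined by a set $R$ of $k(L')$ axioms. A subset of $R$ reduced for $D_L$ must define $L$, so it is a proper subset. Hence $k(L')>k(L)$. By downward induction on $k(L)$, the rank of $L$ is at most $n-k(L)<n$.

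(b) Carry out the constructions of $T_1,T_2,\ldots$ in Theorem 16 uniformly, with disjoint sets of non-root nodes. For each thread of each call Drop$_\gamma(v)$, and each node $w$ that enters the core of that thread, enumerate the finite set $\mathrm{path}(w)-\mathrm{path}(v)$ into $\mathcal B$. This set is nonempty and lies in the core. The cores are uniformly r.e., so $\mathcal B$ is an indexed family.

A node can belong only to the cores of the finitely many nested threads within which it was created. Each of these threads contributes finitely many sets. Hence $\mathcal B$ has finite thickness.

Suppose that $w$ is created by a surviving call Drop$_\gamma(v)$ with $1\le\gamma<\omega$. We claim that $\mathrm{path}(w)-\mathrm{path}(v)$ is a union of at most $\gamma$ members of $\mathcal B$. Consider the thread of this call that creates $w$. If $w$ is in its core, one member suffices. Otherwise $w$ is created by a surviving call Drop$_\delta(u)$, with $1\le\delta<\gamma$ and $u$ in the core. Then $\mathrm{path}(u)-\mathrm{path}(v)$ is one member, and by induction $\mathrm{path}(w)-\mathrm{path}(u)$ is a union of at most $\delta$ more.

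It follows that $\mathcal P(T_n)\subseteq\mathcal B^n$. Theorem 16 gives the lower bound, and part (a) gives the upper bound. $\square$

## 7 Conclusion

For closed indexed families, identifiability already implies a constructive mind change bound, and Cantor–Bendixson rank determines the worst case exactly. This supplies the optimal ordinals for the topological conditions of Ambainis, Jain and Sharma. It also shows that the constructive and topological theories of mind change complexity differ on these families by about one exponentiation at most.

That exponentiation can be forced solely by the need to compute the counter. The family $\mathcal P(T_\kappa)$ has a computable learner whose conjecture tree has height at most $\omega\cdot\kappa$, yet every counter of every learner must start at $\omega^{1+\kappa}$ or higher.

One quantitative question is left open. In terms of Cantor–Bendixson rank, our bounds are exact at every recursive ordinal. In terms of conjecture tree height or elasticity dimension, we have proved exactness only at multiples of $\omega^2$. At height $\omega\cdot\beta$ with $\beta$ a recursive successor ordinal, Theorems 13 and 16 place the worst case between $\omega^{1+\beta}$ and $\omega^{1+2\cdot\beta}$. These two exponents differ by a finite number.

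## References

[1] Y. Akama. Set systems: order types, continuous nondeterministic deformations, and quasi-orders. *Theoretical Computer Science*, 412, 2011. arXiv:1106.5294.

[2] A. Ambainis. The power of procrastination in inductive inference: How it depends on used ordinal notations. In *EuroCOLT '95*, LNAI 904, pages 99–111. Springer, 1995.

[3] A. Ambainis, S. Jain, and A. Sharma. Ordinal mind change complexity of language identification. *Theoretical Computer Science*, 220:323–343, 1999.

[4] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[5] K. Apsītis. Derived sets and inductive inference. In *AII/ALT '94*, LNAI 872, pages 26–39. Springer, 1994.

[6] T. Banakh, R. Bonnet, and W. Kubiś. Vietoris hyperspaces of scattered Priestley spaces. *Israel Journal of Mathematics*, 249, 2022.

[7] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

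[8] M. de Brecht and A. Yamamoto. Topological properties of concept spaces (full version). *Information and Computation*, 208:327–340, 2010.

[9] M. de Brecht and A. Yamamoto. Mind change complexity of inferring unbounded unions of restricted pattern languages from positive data. *Theoretical Computer Science*, 411:976–985, 2010.

[10] Yu. L. Ershov. On a hierarchy of sets, II. *Algebra and Logic*, 7:212–232, 1968.

[11] R. Freivalds and C. Smith. On the role of procrastination in machine learning. *Information and Computation*, 107:237–271, 1993.

[12] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[13] S. Jain and A. Sharma. Elementary formal systems, intrinsic complexity, and procrastination. *Information and Computation*, 132:65–84, 1997.

[14] S. Jain and A. Sharma. Mind change complexity of learning logic programs. *Theoretical Computer Science*, 284:143–160, 2002.

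[15] W. Luo and O. Schulte. Mind change efficient learning. *Information and Computation*, 204:989–1011, 2006.

[16] G. Sacks. *Higher Recursion Theory*. Springer, 1990.

[17] M. Sato and T. Moriyama. Inductive inference of length bounded EFS's from positive data. Technical Report DMSIS-RR-94-2, University of Osaka Prefecture, 1994.

[18] T. Shinohara. Rich classes inferable from positive data: Length-bounded elementary formal systems. *Information and Computation*, 108:175–186, 1994.

[19] L. B. Westrick. A lightface analysis of the differentiability rank. *Journal of Symbolic Logic*, 79, 2014. arXiv:1302.2975.

[20] K. Wright. Identification of unions of languages drawn from an identifiable class. In *COLT '89*, pages 328–333. Morgan Kaufmann, 1989. Corrigendum by T. Motoki, T. Shinohara, and K. Wright in *COLT '91*, page 375.
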